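# Determining the Rank of Landscape Expansion in Linearized Finetuning via Local Parameter Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent (BCD) saves memory in finetuning by freezing all but one block, which can exclude the optimum from its sub-problem. Landscape expansion responds by training low-rank corrections on the frozen blocks. We ask how much rank this requires for a given network and dataset. For a network linearized at its current weights, with $n$ scalar outputs on the data, the known general bound is $O(\sqrt n)$. We characterize the rank on every instance. Let $\rho\ge1$ be the least rank that passes a parameter count on every subspace of the gradients missed by the active block. The rank needed to reach every output of full finetuning lies between $\rho$ and $O(\rho\log(n+1)/\log(\rho+1))$, and the upper bound is sharp up to a constant. We then consider convergence speed, as measured by the tangent kernel. Rounding one semidefinite program gives ranks and initializations that reproduce the full kernel within an additional error $\eta$, at $O(\eta^{-2}\log n)$ times the least possible adapter memory. A sublogarithmic factor is NP-hard to achieve. For nonlinear networks, the results yield local guarantees.

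## 1 Introduction

Memory often decides which finetuning methods can be run on a large model. Two common responses are to train low-rank adapters, as in LoRA [12], and to train one block at a time, as in BAdam [15]. Luo et al. [16] combine them. They observe that frozen blocks can make the BCD sub-problem strictly suboptimal, and their method, BREAD, *expands* the sub-problem by attaching low-rank corrections to those blocks. Their supporting proposition shows that rank one repairs a frozen output layer for a single training example. Their experiments suggest that very small ranks also help on full datasets.

For general datasets and architectures, the closest theory concerns the linearized network. With $n$ scalar outputs, rank $O(\sqrt n)$ suffices to contain an optimum [13, 19], by the rank reduction of Barvinok and Pataki [1, 20]. This bound depends only on the number of independent constraints. It leaves two questions open:

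- For a *given* network and dataset, what rank restores everything that freezing removed?
- What ranks and initializations let gradient descent on the expanded sub-problem converge as fast as full finetuning?

We answer both for the linearized network, up to the factors stated below, without assumptions on the architecture or the data. Ordinary LoRA is the special case with no active block. Our contributions are as follows.

- **Local parameter counting determines the rank.** A dimension count on subspaces of gradients gives a lower bound $\rho$. We prove that rank $4(\rho+1)(1+\log n/\log(\rho+1))$ always suffices when $\rho\geq1$ (Theorem 4.1). Counting is therefore correct within $O(\log n)$ on every instance, and within $O(1/c)$ when $\rho\ge n^c$. The bound is never worse than $O(\sqrt n)$, can be exponentially smaller, and is sharp up to a constant.
- **Near-optimal ranks and initializations.** We approximate, within a logarithmic factor, the least adapter memory that reproduces the full tangent kernel, allowing a fixed additional spectral error (Theorem 4.2). The comparison is with all initializations and all allocations of rank to layers. Improving the order of the factor is NP-hard.
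- **A gap between fitting and speed.** On some instances rank three fits every target, but LoRA needs rank $\Omega(n)$ to reproduce the kernel. Adding one projection to the adapter lowers the worst case to $O(\sqrt{n\log n})$ at fixed accuracy (Proposition 3.2 and Theorem 4.4).

Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Preliminaries on Landscape Expansion

**Linearized network.** Let $F(W_1,\dots,W_D)\in\mathbb R^n$ collect the outputs of a network on a dataset, where $W_\ell\in\mathbb R^{p_\ell\times q_\ell}$. Assume that $F$ is differentiable at the current weights $W^0$, with derivative $J\Delta=\sum_\ell J_\ell\Delta_\ell$. The linearized network is $F(W^0)+J\Delta$. Backpropagating $y\in\mathbb R^n$ gives the block gradients

$$G_\ell(y)=J_\ell^*y=\sum_{i=1}^n y_i\nabla_{W_\ell}F_i(W^0).$$

We write $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural.

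**Expanded sub-problem.** One block $a$ is active and unrestricted. We allow $J_a=0$, which covers LoRA. The output changes reachable at rank $r$ are

$$\mathcal R_r=\{J\Delta:\ \operatorname{rank}\Delta_\ell\le r\text{ for all }\ell\ne a\}.$$

Plain BCD has $r=0$. The *expansion rank* is

$$r_*=\min\{r:\ \mathcal R_r=\operatorname{range}J\}.$$

At rank $r_*$, the sub-problem has the same optimal value as full linearized finetuning, for every loss.

**Kernel of an expansion.** An *expansion* consists of a relative learning rate $s\geq0$ for the active block and initial factors $U_\ell,V_\ell$ with $r_\ell$ columns for each $\ell\neq a$. It trains $(Z,X_\ell,Y_\ell)$ from zero in

$$W_a=W_a^0+\sqrt s\,Z,\qquad W_\ell=W_\ell^0-U_\ell V_\ell^\top+(U_\ell+Y_\ell)(V_\ell+X_\ell)^\top. \tag{1}$$

Its *memory* is the number of adapter parameters, $\sum_{\ell\ne a}(p_\ell+q_\ell)r_\ell$.

Define the block kernels by $y^\top K_\ell y=\|G_\ell(y)\|_F^2$. Full finetuning has tangent kernel $K=\sum_\ell K_\ell$, while (1) has the kernel $\widetilde K$ given by

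$$y^\top\widetilde Ky=s\|G_a(y)\|_F^2+\sum_{\ell\ne a}\left(\|U_\ell^\top G_\ell(y)\|_F^2+\|G_\ell(y)V_\ell\|_F^2\right). \tag{2}$$

To first order, a gradient step of size $\alpha$ on the squared loss multiplies the residual by $I-\alpha\widetilde K$.

Fix $\lambda\ge0$ with $\Theta=K+\lambda I\succ0$. We call an expansion *$\varepsilon$-faithful* if

$$-\varepsilon\Theta\preceq\widetilde K-K\preceq\varepsilon\Theta .$$

For $\lambda=0$, this preserves every eigenvalue within a factor $1\pm\varepsilon$. Taking $\lambda>0$ relaxes the requirement on small eigenvalues. Let $\mathrm{OPT}(\varepsilon)$ be the least memory of an $\varepsilon$-faithful expansion.

## 3 Limitations of Low-Rank Expansion

**Limitation I: A local shortage of parameters.** The gradients missed by the active block form the space

$$\mathcal S=\{(G_\ell(y))_{\ell\ne a}:\ y\in\mathbb R^n,\ G_a(y)=0\}.$$

Its dimension is $\operatorname{rank}J-\operatorname{rank}J_a\le n$. If $\mathcal S=0$, freezing loses nothing and $r_*=0$. In statements about $\rho$ we assume $\mathcal S\ne0$.

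For a subspace $\mathcal T\subseteq\mathcal S$, let $P_\ell(\mathcal T)$ and $Q_\ell(\mathcal T)$ be the spans of all columns and all rows of the matrices $G_\ell$ with $G\in\mathcal T$. Define

$$w(\mathcal T)=\sum_{\ell\ne a}\big(\dim P_\ell(\mathcal T)+\dim Q_\ell(\mathcal T)\big),\qquad \rho=\max_{0\ne\mathcal T\subseteq\mathcal S}\left\lceil\frac{\dim\mathcal T}{w(\mathcal T)}\right\rceil. \tag{3}$$

We call $\rho$ the *counting rank*. The subspace $\mathcal T$ represents $\dim\mathcal T$ constraints, and at most $r\,w(\mathcal T)$ adapter parameters can affect them.

**Proposition 3.1** (Counting is necessary). *If $r<\rho$, then $\mathcal R_r$ lies in a proper algebraic subset of $\operatorname{range}J$. Hence, for the squared loss and almost every target, the infimum of the linearized sub-problem is strictly larger than that of full linearized finetuning. Moreover, $\rho\le\lceil\sqrt n/2\rceil$.*

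**Limitation II: A distorted kernel.** A rank that fits every target can still give poor conditioning under every initialization.

**Proposition 3.2** (Fitting does not imply speed). *For every $n$ divisible by three, there is a single linear layer, with no active block, for which $K=I$ and $r_*\le3$, but every expansion of rank $r$ satisfies*

$$\lambda_{\min}(\widetilde K)\le\frac{6r}{n}\lambda_{\max}(\widetilde K).$$

The next section determines how much rank is needed to overcome each limitation.

## 4 Rank Selection and Its Analysis

### 4.1 Local Parameter Counting Is Nearly Sufficient

Our main result is a converse to Proposition 3.1.

**Theorem 4.1** (Expansion rank).

*(i) For every linearized network, dataset and active block with $\mathcal S\neq 0$, put*

$$k=2(\rho+1)\left(1+\left\lfloor\frac{\log n}{\log(\rho+1)}\right\rfloor\right).$$

*Then*

$$\rho\le r_*\le2k.$$

*More precisely, for almost every choice of $U_\ell,V_\ell$ with $k$ columns, the active block and the corrections $\Delta_\ell=U_\ell X_\ell^\top+Y_\ell V_\ell^\top$ reach all of $\operatorname{range}J$.*

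*(ii) For all integers $\rho_0\ge2$ and $n\ge(e\rho_0)^2$, there is a single linear layer with $n$ outputs, each having a rank-one gradient, such that*

$$\rho\le\rho_0\qquad\text{and}\qquad r_*\ge\frac{\rho_0\log n}{4\log(e\rho_0)}.$$

The factors in (i) can be drawn at random and then held fixed. For a convex loss, the resulting sub-problem is convex and has the optimal value of full linearized finetuning. Since $\rho\le\lceil\sqrt n/2\rceil$, the theorem recovers rank $O(\sqrt n)$ in the worst case. For bounded $\rho$, it gives rank $O(\log n)$.

**Idea of the proof.** If $k$ columns never suffice, some nonzero gradient is annihilated by the factors, and it can be chosen to depend polynomially on them. Its entries span a space of polynomials of dimension at most $n$. The count (3) forces a $1/(\rho+1)$ fraction of this space to vanish whenever a linear combination of the columns is prescribed. We degenerate the space to one with a combinatorial description, and find that it must have dimension greater than $n$.

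### 4.2 Choosing Ranks and Initializations

The kernel (2) is linear in $M_\ell=U_\ell U_\ell^\top$ and $N_\ell=V_\ell V_\ell^\top$. We replace the rank restrictions on these matrices by convex constraints that every faithful low-rank expansion satisfies.

Write $\bar A=\Theta^{-1/2}A\Theta^{-1/2}$ and $H_{\ell i}=G_\ell(\Theta^{-1/2}e_i)$. Define the $n\times n$ matrix

$$\Phi_\ell(M,N)_{ij}=\operatorname{tr}(H_{\ell i}^\top MH_{\ell j})+\operatorname{tr}(H_{\ell i}NH_{\ell j}^\top).$$

Consider the following semidefinite program in $s,t_\ell\ge0$ and $M_\ell,N_\ell\succeq0$, where $\ell$ ranges over the inactive blocks:

$$\begin{aligned}\min\quad&\sum_{\ell}(p_\ell+q_\ell)t_\ell\\ \text{s.t.}\quad&\Big\|s\bar K_a+\sum_{\ell}\Phi_\ell(M_\ell,N_\ell)-\bar K\Big\|\le\varepsilon,\\&\Phi_\ell(M_\ell,N_\ell)\preceq t_\ell I,\quad\sum_iH_{\ell i}^\top M_\ell H_{\ell i}\preceq t_\ell I,\quad\sum_iH_{\ell i}N_\ell H_{\ell i}^\top\preceq t_\ell I.\end{aligned} \tag{4}$$

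For $\eta\in(0,1]$, set

$$\gamma=32\eta^{-2}\log(8n).$$

---

**Algorithm 1** Expansion by Gaussian rounding

1. **Input:** Block gradients, active block $a$, and parameters $\lambda,\varepsilon,\eta$.
2. Solve (4), and start with empty factors $U_\ell,V_\ell$.
3. **For** each $\ell\ne a$ with $t_\ell>0$, repeat the following independently $k_\ell=\lceil\gamma t_\ell\rceil$ times:
   - Draw independent $u\sim\mathcal N(0,M_\ell/(\gamma t_\ell))$ and $v\sim\mathcal N(0,N_\ell/(\gamma t_\ell))$.
   - With probability $\gamma t_\ell/k_\ell$, append the pair $(u,v)$ to $(U_\ell,V_\ell)$.
4. **Return** $s$ and $(U_\ell,V_\ell)_{\ell\ne a}$.

---

### 4.3 Analysis of the Expansions

**Memory cost analysis.** Algorithm 1 competes with the best expansion for the given instance.

**Theorem 4.2** (Near-optimal memory). *Let $0\le\varepsilon<1$ and $0<\eta\le1$.*

*(i) On every instance, with probability at least $1/2$, Algorithm 1 returns an $(\varepsilon+\eta)$-faithful expansion of memory at most*

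$$256\,\eta^{-2}\log(8n)\cdot\mathrm{OPT}(\varepsilon).$$

*(ii) For every fixed $c\in(0,1)$ and $\varepsilon<1$, it is NP-hard, given $J$, to find an $\varepsilon$-faithful expansion of memory at most $c\log n\cdot\mathrm{OPT}(0)$. This holds for linear $F$ and $\lambda=0$.*

One feasible point of (4) corresponds to the usual LoRA initialization. Put $R_\ell=\sum_iH_{\ell i}H_{\ell i}^\top$ and $d_\ell=\operatorname{tr}R_\ell$. The numbers $d_\ell$ sum to the effective dimension $d=\operatorname{tr}(K\Theta^{-1})\le n$.

**Corollary 4.3** (Standard initialization). *Take $s=1$, $U_\ell=0$, and independent $\mathcal N(0,1/r_\ell)$ entries in $V_\ell$. If the positive integers $r_\ell$ satisfy*

$$r_\ell\ge\gamma\max\{\|\bar K_\ell\|,\|R_\ell\|\},$$

*then the expansion is $\eta$-faithful with probability at least $3/4$.*

This identifies a regime in which depth replaces rank. Suppose that the layers have $p$ rows, and that the gradients are spread evenly in the sense that $\|\bar K_\ell\|\le\mu/D$ and $\|R_\ell\|\le\mu d/(Dp)$. Then rank one suffices once $D\ge\mu\gamma\max\{1,d/p\}$.

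Proposition 3.2 shows that (1) sometimes needs rank $\Omega(n)$. A small change of parameterization avoids this. A *projected expansion* takes $s=1$ and trains $X_\ell,Y_\ell$ in

$$\Delta_\ell=U_\ell X_\ell^\top+(I-U_\ell U_\ell^\top)Y_\ell V_\ell^\top,\qquad U_\ell^\top U_\ell=I. \tag{5}$$

Its kernel is (2) with $G_\ell(y)V_\ell$ replaced by $(I-U_\ell U_\ell^\top)G_\ell(y)V_\ell$.

**Theorem 4.4** (Square-root rank suffices for speed). *Every instance has an $\eta$-faithful projected expansion in which $U_\ell$ and $V_\ell$ together have at most*

$$2\sqrt{\gamma d_\ell}+\gamma+1$$

*columns. For $\lambda=0$, $\eta<1$ and square $n$, some instances need at least $\sqrt n$ columns.*

**Computational cost analysis.** Theorem 4.1 and Corollary 4.3 use random factors that depend on the data only through their number of columns. Theorem 4.4 needs the leading eigenvectors of $R_\ell$. Program (4) has size polynomial in that of $J$, but it requires the whole Jacobian. Our memory bounds concern the returned adapters and exclude this preprocessing.

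**Convergence analysis.** For the nonlinear network, the results have the following local consequences.

**Corollary 4.5** (Nonlinear networks). *Suppose that $F$ is continuously differentiable near $W^0$, that $K\succ0$, and that $\lambda=0$.*

*(i) Every target $y$ sufficiently close to $F(W^0)$ is fitted exactly by an update of norm $O(\|y-F(W^0)\|)$ whose inactive blocks have rank at most $2k$. If $r<\rho$, then for almost every $z$, updates of rank at most $r$ on the inactive blocks cannot fit $F(W^0)+\tau z$ with norm $O(\tau)$ as $\tau\downarrow0$.*

*(ii) Fix an $\varepsilon$-faithful expansion of the form (1) or (5), with $\varepsilon<1$. For every $y$ sufficiently close to $F(W^0)$, gradient descent on $\frac12\|F-y\|^2$ with step size $1/((1+\varepsilon)\|K\|)$ satisfies*

$$\|F(W^t)-y\|\le\left(1-\frac{1-\varepsilon}{2(1+\varepsilon)}\cdot\frac{\lambda_{\min}(K)}{\lambda_{\max}(K)}\right)^t\|F(W^0)-y\|.$$

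Thus a single expanded sub-problem converges locally at the rate of full finetuning, up to a constant depending on $\varepsilon$.

## 5 Conclusion and Discussions on Limitations

In a linearized network, the rank needed to undo freezing is determined by a local parameter count, up to a sharp factor of order $\log n/\log(\rho+1)$. Reproducing the kernel is a stronger requirement, and a semidefinite program approximates its memory cost within a logarithm.

**Limitations.** The results concern one sub-problem at fixed weights. They do not cover feature learning, repeated block switches, or Adam. The neighborhoods in Corollary 4.5 depend on the instance and on the factors. Theorem 4.1 gives no uniform bound on the norm of a correction, and it does not exclude spurious local minima when both factors are trained. The constants are not optimized, and we report no experiments.

## A More Related Works

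**Rank of adapters.** Jang et al. [13] prove that square-root rank suffices in the linearized regime. Nguyen-Chi et al. [19] express the bound through the dimension of the linear map by which the loss observes an adapted block. Those results also treat trace-norm regularization, and [13] excludes spurious local minima, neither of which we address. Our advance is an upper bound that nearly matches a lower bound on each instance. Zeng and Lee [24] study the different problem of representing an entire target network.

**Kernels and initialization.** Malladi et al. [17] show that random LoRA factors preserve kernel entries approximately. Entrywise bounds give no relative control of small eigenvalues. Zheng and Proutière [25] choose factors to align predictions with full finetuning. Algorithm 1 builds on Gaussian rank reduction [21] and spectral sparsification [22]. Its comparison with the optimal rank allocation comes from the last line of constraints in (4).

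**Generic ranks.** When the outputs are entries of one matrix, $r_*$ is a matrix completion rank, and (3) is a graph density akin to arboricity [18]. Bounds through graph cores are known for this case and its symmetric version [2, 11]. Theorem 4.1 treats arbitrary linear measurements. Lemma B.1 uses the argument of Flanders [7], which also underlies the comparison of commutative and noncommutative rank [8]. Derksen and Makam [5] separate those ranks with exterior powers, and our sharpness example uses symmetric powers in a similar spirit. Passing to a Borel-fixed space is a classical technique in the study of hyperplane restrictions and algebraic shifting [9, 10, 14].

## B Proofs

### B.1 Proof of Propositions

For tuples $\Delta,\Delta'$, the vector $J(\Delta-\Delta')$ belongs to $\operatorname{range}J_a$ exactly when it is orthogonal to every $y$ with $G_a(y)=0$. Equivalently,

$$\sum_{\ell\ne a}\langle G_\ell,\Delta_\ell-\Delta'_\ell\rangle=0\qquad\text{for all }G\in\mathcal S. \tag{6}$$

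Thus $J\Delta\in\mathcal R_r$ if and only if the linear functional that $\Delta$ induces on $\mathcal S$ is also induced by a tuple of matrices of rank at most $r$. The map sending $J\Delta$ to this functional is a well-defined linear surjection from $\operatorname{range}J$ onto $\mathcal S^*$.

*Proof of Proposition 3.1.* Choose $\mathcal T$ with $\dim\mathcal T>r\,w(\mathcal T)$. The functional induced on $\mathcal T$ depends only on the compressions of the $\Delta_\ell$ to $P_\ell(\mathcal T)\times Q_\ell(\mathcal T)$. These compressions have rank at most $r$, so they are parameterized polynomially by $r\,w(\mathcal T)$ variables. The resulting functionals therefore lie in a proper algebraic subset of $\mathcal T^*$. Its preimage in $\operatorname{range}J$ is a proper algebraic subset containing $\mathcal R_r$.

This subset is closed and has measure zero in $\operatorname{range}J$. For almost every target, the projection of the residual onto $\operatorname{range}J$ is at positive distance from it, which proves the strict inequality.

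Finally, $\dim\mathcal T\le\sum_\ell\dim P_\ell\dim Q_\ell\le w(\mathcal T)^2/4$ and $\dim\mathcal T\le n$. The geometric mean of these bounds is $\sqrt n\,w(\mathcal T)/2$. ∎

*Proof of Proposition 3.2.* Let $n=3m$, and index a square matrix by $0,\dots,m$. Take as outputs its entries $(0,j)$, $(j,0)$ and $(j,j)$ for $1\le j\le m$. Then $K=I$. Each of the three groups can be set by a rank-one matrix that vanishes on the other two, so $r_*\le3$.

Let $U',V'$ be the factors with row $0$ deleted. Testing (2) on the gradients $e_0x^\top$ and $xe_0^\top$, for unit $x\perp e_0$, gives $\|U'\|^2,\|V'\|^2\le\lambda_{\max}(\widetilde K)$. Averaging (2) over the gradients $e_je_j^\top$ gives

$$\lambda_{\min}(\widetilde K)\le\frac{\|U'\|_F^2+\|V'\|_F^2}{m}\le\frac{2r}{m}\lambda_{\max}(\widetilde K).\qquad∎$$

### B.2 Proof of Theorem 4.1

Put $m=\sum_{\ell\ne a}(p_\ell+q_\ell)$, and identify $G\in\mathcal S$ with the $m\times m$ matrix

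$$\bigoplus_{\ell\ne a}\begin{pmatrix}0&G_\ell\\G_\ell^\top&0\end{pmatrix}.$$

Under this identification, $w(\mathcal T)$ is the dimension of the sum of the ranges of all matrices in $\mathcal T$. Stack the factors $U_\ell,V_\ell$ into $\Omega\in\mathbb R^{m\times k}$. Then $G\Omega$ consists of the blocks $G_\ell V_\ell$ and $G_\ell^\top U_\ell$.

**Lemma B.1** (One generic column). *For every subspace $\mathcal T\subseteq\mathcal S$,*

$$\max_{v\in\mathbb R^m}\dim(\mathcal Tv)\ge\frac{\dim\mathcal T}{\rho+1}.$$

*Proof.* Let $v$ attain the maximum $b$. Choose $G^{(1)},\dots,G^{(b)}\in\mathcal T$ such that the $G^{(i)}v$ form a basis of $\mathcal Tv$, and let $\mathcal T_0=\{G\in\mathcal T:Gv=0\}$.

Suppose that $Gx\notin\mathcal Tv$ for some $G\in\mathcal T_0$ and some $x$. For small $\tau\ne0$, the $b$ vectors $G^{(i)}(v+\tau x)$ and the vector $G(v+\tau x)=\tau Gx$ are then independent. This contradicts maximality.

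Hence every matrix in $\mathcal T_0$ has its range in $\mathcal Tv$, and $w(\mathcal T_0)\le b$. By (3), $\dim\mathcal T=b+\dim\mathcal T_0\le(\rho+1)b$. ∎

The next lemma is the main step. Let $\mathcal P$ be the space of complex polynomials in $\Omega\in\mathbb C^{m\times k}$ of degree at most some fixed bound. For $z\in\mathbb C^k\setminus\{0\}$ and $v\in\mathbb C^m$, let $\mathcal I_{z,v}\subseteq\mathcal P$ consist of those that vanish on $\{\Omega:\Omega z=v\}$.

**Lemma B.2** (Vanishing forces large dimension). *Let $k=2h$, and let $1\le j\le h$ be an integer. If a nonzero subspace $\mathcal F\subseteq\mathcal P$ satisfies*

$$\dim(\mathcal F\cap\mathcal I_{z,v})\ge\frac jh\dim\mathcal F\qquad\text{for all }z\ne0\text{ and all }v, \tag{7}$$

*then $\dim\mathcal F\ge\binom hj$.*

*Proof.* We use Borel's fixed point theorem [3, Theorem 10.4]: a connected solvable linear algebraic group acting algebraically on a nonempty complex projective variety has a fixed point.

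Let $\nu=\dim\mathcal F$. For each $(z,v)$, condition (7) defines a Zariski closed subset of the Grassmannian of $\nu$-dimensional subspaces of $\mathcal P$. The intersection $\mathcal X$ of these subsets is a nonempty projective variety.

The substitutions $\Omega\mapsto\Omega B+C$, with $B$ invertible and upper triangular and $C$ arbitrary, form a connected solvable group. They preserve $\mathcal P$ and permute the affine subspaces $\{\Omega z=v\}$, so they preserve $\mathcal X$. Replacing $\mathcal F$ by a fixed point, we may assume that it is invariant under all these substitutions.

Write $\omega_1,\dots,\omega_k$ for the columns of $\Omega$. Invariance under separate rescaling of the columns implies that $\mathcal F$ contains the multihomogeneous components of each of its elements. Hence

$$\mathcal F=\bigoplus_{I\subseteq\{1,\dots,k\}}\mathcal F_I,$$

where $\mathcal F_I$ consists of the elements whose monomials all have positive degree in exactly the columns indexed by $I$. In particular, $\mathcal F$ is closed under setting a column to zero. Call $I$ *occupied* if $\mathcal F_I\ne0$. The occupied sets have two closure properties.

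1. *Deletion.* If $I$ is occupied and $i\in I$, then $I\setminus\{i\}$ is occupied. Indeed, take $0\ne f\in\mathcal F_I$, substitute $\omega_i+c$ for $\omega_i$, and set $\omega_i=0$. The result lies in $\mathcal F_{I\setminus\{i\}}$ and is nonzero for generic $c$.
2. *Shifting.* If $I$ is occupied, $i\in I$, $i'\notin I$ and $i'<i$, then $(I\setminus\{i\})\cup\{i'\}$ is occupied. Indeed, substituting $\omega_i+\omega_{i'}$ for $\omega_i$ and then setting $\omega_i=0$ just renames a column of $f$.

The elements of $\mathcal F$ that vanish on $\{\omega_i=0\}$ form the space $\bigoplus_{I\ni i}\mathcal F_I$. Apply (7) with $z=e_i$ and $v=0$, and sum over $i\in T=\{h+1,\dots,2h\}$. This gives

$$\sum_I|I\cap T|\dim\mathcal F_I\ge j\nu.$$

Some occupied set therefore has at least $j$ elements in $T$. By deletion, some $j$-element subset of $T$ is occupied. By shifting, every $j$-element subset of $\{1,\dots,h\}$ is occupied. Thus $\nu\ge\binom hj$. ∎

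*Proof of part (i).* The lower bound is Proposition 3.1. For the upper bound, put

$$j=1+\lfloor\log n/\log(\rho+1)\rfloor,\qquad h=(\rho+1)j,\qquad k=2h.$$

Suppose that $G\mapsto G\Omega$ fails to be injective on $\mathcal S$ for every real $\Omega$. Its matrix has entries linear in $\Omega$, and it then has a nonzero kernel over the field of rational functions in $\Omega$. Clearing denominators gives a nonzero polynomial map $\Gamma:\mathbb R^{m\times k}\to\mathcal S$ with

$$\Gamma(\Omega)\,\Omega=0. \tag{8}$$

This polynomial identity also holds for complex $\Omega$.

Let $\mathcal T$ be the span of the real values of $\Gamma$, with complexification $\mathcal T_{\mathbb C}$. Composition with $\Gamma$ maps $\mathcal T_{\mathbb C}^*$ injectively onto a space $\mathcal F$ of polynomials, so $0<\dim\mathcal F=\dim\mathcal T\le n$. Take the degree bound in $\mathcal P$ to be $\deg\Gamma$.

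We verify (7). By Lemma B.1, the inequality $\dim(\mathcal T_{\mathbb C}v)\ge\dim\mathcal F/(\rho+1)$ holds for one $v$. It therefore holds on a dense open subset of $\mathbb C^m$. For $v$ in this subset, the polynomials

$$\Omega\mapsto x^\top\Gamma(\Omega)v,\qquad x\in\mathbb C^m,$$

form a subspace of $\mathcal F$ of dimension $\dim(\mathcal T_{\mathbb C}v)$. By (8), they vanish whenever $\Omega z=v$. Since $j/h=1/(\rho+1)$, condition (7) holds for these $v$ and all $z\neq0$.

For fixed $z$, choose $z'$ with $z'^\top z=1$. The space $\mathcal I_{z,v}$ is the image of $\mathcal I_{z,0}$ under the substitution $\Omega\mapsto\Omega-vz'^\top$, so it has constant dimension and varies continuously with $v$. Condition (7) is thus closed in $v$, and it holds for every $v$.

Lemma B.2 now yields the contradiction

$$n\ge\dim\mathcal F\ge\binom hj\ge(h/j)^j=(\rho+1)^j>n.$$

Consequently, $G\mapsto G\Omega$ is injective on $\mathcal S$ for some real $\Omega$. A nonzero minor shows that it is injective for almost every $\Omega$. For such an $\Omega$, every linear functional on $\mathcal S$ has the form

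$$G\mapsto\sum_{\ell\ne a}\big(\langle G_\ell^\top U_\ell,X_\ell\rangle+\langle G_\ell V_\ell,Y_\ell\rangle\big)=\sum_{\ell\ne a}\langle G_\ell,U_\ell X_\ell^\top+Y_\ell V_\ell^\top\rangle.$$

These corrections have rank at most $2k$, and (6) completes the proof. ∎

*Proof of part (ii).* Let $j\ge2$ be the largest even integer with $(e\rho_0)^j\le n$, and put $q=(\rho_0-1)j+1$. The space $\operatorname{Sym}^j(\mathbb R^q)$ of symmetric tensors has dimension $\binom{\rho_0j}{j}\le n$. Choose nonzero $x_1,\dots,x_n$ whose powers $x_i^{\otimes j}$ span it. Take no active block, one layer $W:\mathbb R^q\to\operatorname{Sym}^{j-1}(\mathbb R^q)$, and outputs

$$F_i(W)=\langle x_i^{\otimes(j-1)},Wx_i\rangle.$$

Each gradient has rank one, and $\mathcal S=\operatorname{Sym}^j(\mathbb R^q)$.

On $\operatorname{Sym}^{j-1}(\mathbb R^q)\otimes\mathbb R^q$, the orthogonal projector onto $\mathcal S$ is $\Pi=j^{-1}(I+\sum_{i<j}\sigma_{ij})$, where $\sigma_{ij}$ exchanges tensor factors $i$ and $j$. Its partial trace over the last factor is $j^{-1}(q+j-1)I=\rho_0I$. If $\mathcal T\subseteq\mathcal S$ has column span $P$, with orthogonal projector $\Pi_P$, then

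$$\dim\mathcal T\le\operatorname{tr}\big(\Pi(\Pi_P\otimes I)\big)=\rho_0\dim P.$$

Hence $\rho\le\rho_0$.

Since $j$ is even, $\|x\|^j$ is a form of degree $j$, so $(\|x_i\|^j)_i\in\operatorname{range}J$. A matrix $\Delta$ producing this vector satisfies $\langle x^{\otimes(j-1)},\Delta x\rangle=\|x\|^j$ for every $x$, because the $x_i^{\otimes j}$ span the symmetric tensors. It is therefore injective, and

$$r_*\ge q\ge\frac{\rho_0j}{2}\ge\frac{\rho_0\log n}{4\log(e\rho_0)}.\qquad∎$$

### B.3 A Concentration Bound

**Lemma B.3.** *Let $S_b$ be finitely many centered Gaussian matrices with $n$ columns, and let $\xi_b$ be Bernoulli variables, all mutually independent. Suppose that*

$$\|\mathbb ES_b^\top S_b\|\le1/\gamma,\qquad\|\mathbb ES_bS_b^\top\|\le1/\gamma.$$

*If $A=\sum_b\xi_bS_b^\top S_b$ satisfies $\|\mathbb EA\|\le2$, then $\mathbb P(\|A-\mathbb EA\|>\eta)\le1/4$.*

*Proof.* We first bound moments by a pairing estimate of Buchholz's type [4]. Write one of the matrices as $S=\sum_cg_cB_c$ with independent standard normal $g_c$. Set

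$$Z_c=\begin{pmatrix}0&B_c^\top\\B_c&0\end{pmatrix},\qquad Cx=\sum_cZ_cx\otimes e_c.$$

Then $\|C\|^2=\|\sum_cZ_c^2\|\le1/\gamma$. For $\hat y=(y,0)$, we also have $\|C\hat y\|^2=y^\top\mathbb E(S^\top S)y$.

By Wick's formula, $y^\top\mathbb E[(S^\top S)^t]y$ is a sum over the $(2t-1)!!$ pairings of $2t$ positions. Each pairing contributes the sum of $\hat y^\top Z_{c_1}\cdots Z_{c_{2t}}\hat y$ over index sequences that agree on paired positions.

Read this product from right to left. At the first position of each pair apply $C$, creating a tensor factor, and at the second apply $C^\top$ to that factor. This composition equals the required sum. Its first and last operators each contribute $\|C\hat y\|$, and the other $2t-2$ have norm at most $\gamma^{-1/2}$. Thus $A_b=\xi_bS_b^\top S_b$ satisfies

$$\mathbb EA_b^t\preceq(2t-1)!!\,\gamma^{1-t}\,\mathbb EA_b.$$

Let $0<\theta\le\gamma/4$. Using $(2t-1)!!\le2^{t-1}t!$ in the exponential series for the positive sign, and $e^{-x}\le1-x+x^2/2$ for $x\geq0$ for the negative sign, we obtain

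$$\log\mathbb Ee^{\pm\theta A_b}\preceq(\pm\theta+4\theta^2/\gamma)\,\mathbb EA_b.$$

For independent random symmetric matrices $T_b$, one has $\mathbb E\operatorname{tr}e^{\sum_bT_b}\le\operatorname{tr}\exp(\sum_b\log\mathbb Ee^{T_b})$ [23, Lemma 3.4]. Including $\mp\theta\,\mathbb EA$ as a deterministic summand gives

$$\mathbb E\operatorname{tr}e^{\pm\theta(A-\mathbb EA)}\le n e^{8\theta^2/\gamma}.$$

Markov's inequality with $\theta=\eta\gamma/16$ bounds the two tails together by $2ne^{-\eta^2\gamma/32}=1/4$. ∎

### B.4 Proofs of the Kernel Results

Write $H_\ell(y)=\sum_iy_iH_{\ell i}$.

*Proof of Theorem 4.2(i).* We first show that the value of (4) is at most $2\,\mathrm{OPT}(\varepsilon)$. Given an $\varepsilon$-faithful expansion, take $M_\ell=U_\ell U_\ell^\top$, $N_\ell=V_\ell V_\ell^\top$ and $t_\ell=2r_\ell$.

The first constraint is faithfulness. Since $\bar K\preceq I$ and all summands are positive semidefinite, it implies $\Phi_\ell\preceq2I$. Also $\Phi_\ell=0$ when $r_\ell=0$, so $\Phi_\ell\preceq t_\ell I$ in all cases. For a column $v$ of $V_\ell$ and a unit vector $x$,

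$$\sum_i(x^\top H_{\ell i}v)^2=\max_{\|y\|=1}(x^\top H_\ell(y)v)^2\le\|\Phi_\ell\|\le2.$$

Summing over the $r_\ell$ columns gives $\sum_iH_{\ell i}N_\ell H_{\ell i}^\top\preceq2r_\ell I$. The constraint on $M_\ell$ follows by transposition.

The minimum in (4) is attained. Only the compressions of $M_\ell$ and $N_\ell$ to the joint column and row spans of the $H_{\ell i}$ matter, and $\Phi_\ell\preceq2I$ bounds these. Likewise, $s$ is bounded or irrelevant.

Now consider the rounding of any feasible point. For each draw $(u,v)$ in layer $\ell$, define the Gaussian matrix $S$ by $Sy=(H_\ell(y)^\top u,H_\ell(y)v)$. By independence of $u$ and $v$,

$$\mathbb ES^\top S=\frac{\Phi_\ell}{\gamma t_\ell},\qquad\mathbb ESS^\top=\frac1{\gamma t_\ell}\Big(\sum_iH_{\ell i}^\top M_\ell H_{\ell i}\ \oplus\ \sum_iH_{\ell i}N_\ell H_{\ell i}^\top\Big).$$

Both have norm at most $1/\gamma$. Let $A$ be the sum of $S^\top S$ over the retained draws. Then $\Theta^{-1/2}\widetilde K\Theta^{-1/2}=s\bar K_a+A$, and $\mathbb EA=\sum_\ell\Phi_\ell\preceq2I$. By Lemma B.3, the expansion is $(\varepsilon+\eta)$-faithful with probability at least $3/4$.

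The expected rank in layer $\ell$ is $\gamma t_\ell$. For an optimal point, the expected memory is thus at most $2\gamma\,\mathrm{OPT}(\varepsilon)$. By Markov's inequality, the memory is at most $8\gamma\,\mathrm{OPT}(\varepsilon)$ with probability at least $3/4$. A union bound finishes the proof. ∎

*Proof of Theorem 4.2(ii).* For every fixed $c\in(0,1)$, approximating Set Cover on $n$ elements within $c\log n$ is NP-hard [6]. Given sets $T_\ell$ covering $\{1,\dots,n\}$, take one $n\times n$ layer per set, no active block, and

$$F_i(W)=\sum_{\ell:\,i\in T_\ell}(W_\ell)_{ii}.$$

Then $K$ is diagonal and positive definite. In an $\varepsilon$-faithful expansion with $\varepsilon<1$, the layers of positive rank form a cover, since an uncovered element $i$ would have $\widetilde K_{ii}=0$.

Conversely, given a cover, assign each element to one chosen set containing it. On each chosen layer, take $U_\ell=0$ and a single column $V_\ell$, with entry $\sqrt{K_{ii}}$ at each assigned element $i$ and zero elsewhere. Then $\widetilde K=K$. So $\mathrm{OPT}(0)$ is $2n$ times the minimum cover size, and an expansion as in the statement would give a $c\log n$ approximation. ∎

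*Proof of Corollary 4.3.* The point $s=1$, $M_\ell=0$, $N_\ell=I$, $t_\ell=r_\ell/\gamma$ is feasible for (4) with $\varepsilon=0$. Rounding it retains every draw and produces the stated initialization. The faithfulness bound proved above applies to any feasible point. ∎

*Proof of Theorem 4.4.* Put $h_\ell=\max\{1,\sqrt{d_\ell/\gamma}\}$. Let $U_\ell$ consist of orthonormal eigenvectors of $R_\ell$ for all eigenvalues greater than $h_\ell$. It has at most $d_\ell/h_\ell\le\sqrt{\gamma d_\ell}$ columns. Give $V_\ell$ a total of $k_\ell=\lceil\gamma h_\ell\rceil$ independent $\mathcal N(0,I/k_\ell)$ columns. This meets the stated column bound.

Let $E_\ell=I-U_\ell U_\ell^\top$. For each column $v$ of $V_\ell$, define $Sy=E_\ell H_\ell(y)v$. Then

$$\mathbb ES^\top S\preceq\bar K_\ell/k_\ell\preceq I/\gamma,\qquad\mathbb ESS^\top=E_\ell R_\ell E_\ell/k_\ell\preceq I/\gamma.$$

Since $\|U_\ell^\top G\|_F^2+\|E_\ell G\|_F^2=\|G\|_F^2$, the whitened kernel has mean $\bar K\preceq I$. Lemma B.3, applied to its random part, gives $\eta$-faithfulness with probability at least $3/4$.

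For the lower bound, let the outputs be all entries of a $\sqrt n\times\sqrt n$ matrix, with no active block. A nonsingular kernel forces (5) to reach every matrix, including the identity. This requires at least $\sqrt n$ columns. ∎

### B.5 Proof of Corollary 4.5

For (i), restrict $F$ to the linear space of updates in Theorem 4.1(i). Its derivative is onto $\mathbb R^n$. The inverse function theorem, applied on a complement of the kernel of this derivative, gives the first claim.

For the second claim, suppose that updates $\Delta(\tau)$ of norm $O(\tau)$ fit $F(W^0)+\tau z$ and have rank at most $r$ on the inactive blocks. A subsequence of $\Delta(\tau)/\tau$ converges to some $\Delta$ with the same rank bound, and $J\Delta=z$. Thus $z\in\mathcal R_r$, which has measure zero by Proposition 3.1.

For (ii), let $\alpha$ be the step size and $1-\beta$ the claimed contraction factor. Faithfulness gives $\|I-\alpha\widetilde K\|\le1-2\beta$. Let $T(\theta)$ be the Jacobian of the outputs with respect to the trained parameters $\theta$, so that $T(0)T(0)^\top=\widetilde K$. By continuity, there is a ball around zero on which $T$ is bounded and

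$$\|I-\alpha T(\theta')T(\theta)^\top\|\le1-\beta$$

for all $\theta,\theta'$ in the ball. A gradient step inside the ball multiplies the residual by an average of such matrices, so it contracts the residual by $1-\beta$. The step lengths then sum to $O(\|F(W^0)-y\|/\beta)$. If the initial residual is small enough, induction keeps every iterate inside the ball. ∎
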